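# On a sharp condition for the blind separation of correlated sources with linear conditional expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent sources can be recovered from their linear mixtures when at most one of them is Gaussian. For dependent sources, Caiafa showed that the *linear conditional expectation* (LCE) law makes each source a stationary point of the usual objective functions. Stationarity, however, does not tell a source from a mixture. This article gives a condition that guarantees separation. We assume that the sources have a joint density and finite variances, and that the conditional expectation of each one given *all* the others is linear. Their correlation matrix is unknown. Using Stein kernels, we attach a non-Gaussianity $\delta_i$ to each source and a mixing level $\varepsilon_{ij}$ to each pair. If $\varepsilon_{ij}<\min(\delta_i,\delta_j)$ for all pairs, then every source is a strict local minimum of one parameter-free objective function, the integral of the logarithm of the Lorenz curve. Moreover, every other stationary point is more Gaussian than each source that it contains. The mixing matrix is therefore identifiable within this class, with no genericity assumption, and it can be estimated consistently. Every nonsingular correlation matrix occurs in the class. The condition is sharp in the sense that relaxing the inequality by any factor larger than one destroys identifiability. A variant for uncorrelated sources contains Comon's identifiability theorem, and a variant for sum-to-one sources covers every Dirichlet law.

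**Keywords:** Dependent component analysis (DCA), Independent component analysis (ICA), Blind source separation (BSS), Linear conditional expectation, Stein kernel, Lorenz curve

## 1 Introduction

Blind source separation (BSS) starts from the model

$$\mathbf x_t=\mathbf A\mathbf s_t, \tag{1}$$

in which only $\mathbf x_t\in\mathbb R^m$ is observed. The sources $\mathbf s_t\in\mathbb R^n$ and the matrix $\mathbf A$, of full column rank, are unknown.

Independent component analysis (ICA) rests on two facts. First, if the sources are independent and at most one is Gaussian, then $\mathbf A$ is determined up to the order and scale of its columns. This is Comon's theorem [1], which comes from the Darmois–Skitovich theorem [2]. Second, mixing makes independent variables more Gaussian, so sources can be sought by optimizing a measure of non-Gaussianity [3].

Donoho [3] suggested that the second principle might survive some dependence. Caiafa and coworkers [4,5] observed that it does in remote sensing. They also identified the relevant property of normalized sources, the *linear conditional expectation* (LCE) law:

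$$E[S_i\mid S_j]=\rho_{ij}S_j,\qquad \rho_{ij}=E[S_iS_j]. \tag{2}$$

By [4], this law is equivalent to the stationarity of the density of a unit-variance mixture at every source. Three difficulties remain in that work:

- Whether a source is a maximum or a minimum depends on unknown second order conditional expectations.
- Mixtures can be stationary too.
- Correlated sources cannot be deflated by orthogonality.

Thus the question asked in [4], under which conditions separation is guaranteed, received only a local answer. Here we give a global answer that deals with all three difficulties.

Section 2 introduces the objective function and two basic lemmas. Section 3 treats independent sources, and Section 4 proves the main theorem. Section 5 works out particular cases, and Section 6 shows that the condition is sharp. Section 7 gives a consistent estimator, and Section 8 concludes.

### Notation and assumptions

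Throughout, $\mathbf S=(S_1,\dots,S_n)^T$, $n\ge2$, has a joint density $f$, zero mean and unit variances. Its correlation matrix $\Sigma$ is then nonsingular. We write $\mathbf S_{-i}$ for $\mathbf S$ without its $i$th entry, and $\|X\|_2$ for $(EX^2)^{1/2}$.

A *mixture* is a variable $Y=\mathbf a^T\mathbf S$ with $\mathbf a^T\Sigma\mathbf a=1$. It is *proper* if at least two coefficients are nonzero. The mixtures are exactly the unit-variance linear forms of $\mathbf x$.

Put $\mathbf R=\Sigma^{-1}\mathbf S$ and $\omega_i=(\Sigma^{-1})_{ii}$. Then $R_i/\omega_i$ is the residual of the linear regression of $S_i$ on $\mathbf S_{-i}$. The sources obey the **full LCE law** if every $E[S_i\mid\mathbf S_{-i}]$ is linear, that is, if

$$\Delta_i:=E[R_i\mid\mathbf S_{-i}]=0,\qquad i=1,\dots,n. \tag{3}$$

For two sources, (3) is the same as (2). In general it implies (2): we get $E[R_k\mid S_j]=0$ for $k\ne j$, so $E[\mathbf S\mid S_j]=\Sigma E[\mathbf R\mid S_j]$ is proportional to the $j$th column of $\Sigma$.

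### Relationship with previous works and new contributions

Correlated sources can be separated when extra structure is available, such as a product support [6] or several domains with different source scalings [7]. Third order moments identify Dirichlet and related abundances [8,9].

The closest identifiability results are those of Mesters and Zwiernik [10] and of Ribot, Seigal and Zwiernik [11]. They replace independence by zero patterns of higher order moments or cumulants. In particular, [11] treats pairwise mean independence, which is (2) with $\rho_{ij}=0$. Both works assume uncorrelated sources and a genericity condition on a tensor of order at least three. Our theorem allows unknown correlations, needs only second moments, and replaces genericity by an explicit inequality. It does not contain the results of [11], since it uses (3) instead of (2).

The tools come from other areas:

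- The zero-bias transform is due to Goldstein and Reinert [12]. Its multivariate form for uncorrelated variables obeying (3) is in [13].
- Up to an additive constant, our objective function is the one-dimensional optimal value of Santambrogio's variational problem for moment measures [14,15]. Fathi [16] connected moment measures with Stein kernels.
- Other quantile-based contrasts for ICA were studied by Pham [17].
- The use of Jensen's inequality in Lemma 2 is familiar from log-optimal portfolios [18].

To our knowledge, the use of this functional for BSS and the resulting separation condition are new.

## 2 Detection of sources with the Lorenz entropy

For a centered, nonconstant $Y$ with finite variance, define the *Lorenz curve* and the *Lorenz entropy*:

$$L_Y(p)=\max\{E[\xi Y]:0\le\xi\le1,\ E\xi=p\},\qquad H(Y)=\int_0^1\log L_Y(p)\,dp. \tag{4}$$

The value $L_Y(p)$ is the integral of the quantile function over the top fraction $p$. The curve is concave and vanishes at $0$ and $1$. Also, $\ell(Y):=2L_Y(1/2)>0$ is the mean absolute deviation from the median. Hence, for $\xi$ as in (4) and any centered $X$,

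$$L_Y(p)\ge\ell(Y)\min(p,1-p),\qquad |E[\xi X]|\le\|X\|_2\sqrt{p(1-p)}. \tag{5}$$

In particular $H(Y)$ is finite. Like Shannon entropy, it satisfies $H(cY)=H(Y)+\log|c|$. We put

$$F(\mathbf a)=H(\mathbf a^T\mathbf S)-\tfrac12\log(\mathbf a^T\Sigma\mathbf a).$$

This function is homogeneous of degree zero and equals $H$ on mixtures. A mixture is *stationary* if $\nabla F(\mathbf a)=0$.

To compare stationary points we need a measure of non-Gaussianity. Let $Y$ be centered, with unit variance and density $f_Y$. Its *zero-bias density* [12] is $g_Y(y)=E[Y\mathbf 1\{Y>y\}]$. This probability density satisfies $\int g_Y\varphi'=E[Y\varphi(Y)]$, and it equals $f_Y$ only when $Y$ is Gaussian. Put $k_Y=f_Y/g_Y$, with $k_Y=0$ where $g_Y=0$, and define

$$\delta(Y)=E\log k_Y(Y)=D(f_Y\|g_Y)\in[0,\infty],\qquad \delta_i=\delta(S_i), \tag{6}$$

where $D$ is relative entropy. Since $g_Y(y)=L_Y(\Pr(Y>y))$, we have

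$$\delta(Y)=-h(Y)-H(Y), \tag{7}$$

with $h$ the Shannon entropy. So $\delta(Y)$ is finite exactly when $h(Y)$ is.

The measure $\delta$ is lower semicontinuous under $L^2$ convergence of such variables. Indeed, the zero-bias densities converge pointwise, hence in $L^1$, and $D$ is jointly lower semicontinuous under weak convergence [19, Lemma 1.4.3].

Next we describe the dependence. With $c_i=E[S_i\mid\mathbf S_{-i}=\mathbf s_{-i}]$, define

$$\kappa_i(\mathbf s)=\omega_i\int_{s_i}^\infty(u-c_i)f(u,\mathbf s_{-i})\,du,\qquad \tau_i=\frac{\kappa_i(\mathbf S)}{f(\mathbf S)}. \tag{8}$$

The integrand changes sign once and has integral zero over the line. Therefore $\kappa_i\ge0$, and $\tau_i>0$ almost surely. Moreover,

$$E\tau_i\le\int\kappa_i=\omega_iE\operatorname{Var}(S_i\mid\mathbf S_{-i})\le1.$$

We call $\tau_i$ the *conditional Stein kernel* of $S_i$. Under (3), integration by parts gives

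$$E[R_i\varphi(\mathbf S)]=\int\kappa_i\,\partial_i\varphi \tag{9}$$

for smooth, compactly supported $\varphi$, and this identity determines the finite measure $\kappa_i$. The *mixing level* of a pair $i\ne j$ is

$$\varepsilon_{ij}=\inf_{0\le\lambda\le1}E\big[-\log(\lambda\tau_i+(1-\lambda)\tau_j)\big]\in[0,\infty]. \tag{10}$$

Finally, for a mixture $Y=\mathbf a^T\mathbf S$, let

$$t_i=\int\kappa_i(\mathbf s)\,k_Y(\mathbf a^T\mathbf s)\,d\mathbf s\ \ge\ E[\tau_ik_Y(Y)]. \tag{11}$$

The reason for choosing $H$ is that its gradient involves the same likelihood ratio $k_Y$ that defines $\delta$.

**Lemma 1.** *(Gradient of the Lorenz entropy): The function $F$ is continuously differentiable for $\mathbf a\neq0$. At every mixture,*

$$(\Sigma^{-1}\nabla F(\mathbf a))_i=a_i(t_i-1)+\beta_i,\qquad \|\boldsymbol\beta\|\le\frac{3\nu}{\ell(Y)}, \tag{12}$$

*where $\nu=\max_{\|\mathbf u\|=1}\|\sum_iu_i\Delta_i\|_2$. The product $a_i(t_i-1)$ is read as zero if $a_i=0$. Under the full LCE law, $\boldsymbol\beta=0$.*

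*Proof.* For fixed $p$, the map $\mathbf a\mapsto L_{\mathbf a^T\mathbf S}(p)$ is the support function of the compact convex set of vectors $E[\xi\mathbf S]$. Since $Y$ has no atoms, the maximizer in (4) is almost surely unique. It is $\xi_p=\mathbf 1\{Y>y\}$, where $\Pr(Y>y)=p$. The support function is therefore differentiable, with gradient $E[\xi_p\mathbf S]$. Being convex, it is continuously differentiable.

By (5), the gradient of its logarithm is at most $C\min(p,1-p)^{-1/2}$ in norm, locally uniformly in $\mathbf a\ne0$. We may thus differentiate under the integral sign, and the resulting gradient is continuous. At a mixture,

$$\Sigma^{-1}\nabla F(\mathbf a)=\int_0^1\frac{E[\xi_p\mathbf R]}{L_Y(p)}\,dp-\mathbf a.$$

Write $R_i=\omega_i(S_i-c_i)+\Delta_i$, and let $\beta_i$ be the contribution of $\Delta_i$ to the integral. The bound on $\boldsymbol\beta$ follows from (5) and

$$\int_0^1\frac{\sqrt{p(1-p)}}{\min(p,1-p)}\,dp=1+\frac\pi2<3.$$

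The other term contributes zero if $a_i=0$. If $a_i\ne0$, let $u$ be the value of $s_i$ that solves $\mathbf a^T\mathbf s=y$. Integrating first over $s_i$ gives

$$E[\omega_i(S_i-c_i)\mathbf 1\{Y>y\}]=\operatorname{sgn}(a_i)\int\kappa_i(u,\mathbf s_{-i})\,d\mathbf s_{-i}=a_i\kappa_i^Y(y),$$

where $\kappa_i^Y$ is the density of the image of $\kappa_i$ under $\mathbf s\mapsto\mathbf a^T\mathbf s$. The substitution $p=\Pr(Y>y)$ turns $dp/L_Y(p)$ into $k_Y(y)\,dy$. The contribution is therefore $a_it_i$. □

**Lemma 2.** *(Bound on non-Gaussianity): Let $Y$ be a mixture, and let $\bar\tau>0$ be a random variable with $E\bar\tau\le1$. Then*

$$\delta(Y)\le-E\log\bar\tau+\log E[\bar\tau k_Y(Y)]. \tag{13}$$

*If both sides are finite and equal, then $\bar\tau k_Y(Y)$ is almost surely constant. In particular, for all $i\ne j$,*

$$\delta(Y)\le\varepsilon_{ij}+\log\max(t_i,t_j). \tag{14}$$

*Proof.* We may assume that the right side of (13) is finite. Then $\log\bar\tau$ is integrable. The negative part of $\log k_Y(Y)$ is integrable because $E[1/k_Y(Y)]\le1$. Now (13) and its equality case are Jensen's inequality for $\log(\bar\tau k_Y(Y))$. For (14), take $\bar\tau=\lambda\tau_i+(1-\lambda)\tau_j$, apply (11), and minimize over $\lambda$. □

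## 3 Independent sources case

We first compare $\varepsilon_{ij}$ with $\delta_i$ in the classical setting.

**Lemma 3.** *(Gain from averaging): Let $V,W>0$ be random variables with $\log V$ integrable and $1<E[W/V]\le\infty$. Then $E\log((1-u)V+uW)>E\log V$ for all small $u>0$.*

*Proof.* As $u$ decreases from $1/2$ to $0$, the variable $u^{-1}\log(1+u(W/V-1))$ increases to $W/V-1$. It is bounded below by $-2\log2$, so monotone convergence applies. □

**Theorem 1.** *(Independent sources): Let the sources be independent and have finite entropies. Suppose that each density is positive on an interval and zero outside it. If $S_i$ is not Gaussian, then $\varepsilon_{ij}<\delta_i$ for every $j\ne i$.*

*Proof.* Here $\tau_i=1/k_{S_i}(S_i)$. The kernels are independent and have mean one, and $-E\log\tau_i=\delta_i$ is finite. Since $\delta_i>0$, the kernel $\tau_i$ is not constant. Thus $E[\tau_j/\tau_i]=E[1/\tau_i]>1$, and Lemma 3 applies. □

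Dependence can raise $-E\log\tau_i$ above $\delta_i$, while averaging two different kernels lowers the expectation in (10). We now show that separation is possible as long as the second effect is the stronger one.

## 4 Relaxing independence: DCA

The following procedure uses only the law of $\mathbf x$. It needs no knowledge of $\Sigma$ or of the kernels.

**Algorithm 1: extraction by ranking.** For $k=1,\dots,n$, consider the stationary mixtures outside the linear span of $Y_1,\dots,Y_{k-1}$. Let $Y_k$ be one with the largest value of $\delta$.

**Theorem 2.** *(Separation of correlated sources): Suppose that the sources have a joint density and finite variances, obey the full LCE law, and satisfy*

$$\varepsilon_{ij}<\min(\delta_i,\delta_j)\qquad\text{for all }i\ne j. \tag{15}$$

*Then the following statements hold.*

*(a) Each $\pm S_i$ is a strict local minimum of $H$ among mixtures.*

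*(b) A stationary proper mixture $Y=\sum_ia_iS_i$ has $\delta(Y)<\delta_i$ for every $i$ with $a_i\ne0$.*

*(c) The maxima in Algorithm 1 are attained, and the algorithm returns the sources up to sign and order.*

*(d) Suppose that $\mathbf A'\mathbf S'$ has the same law as $\mathbf A\mathbf S$, where $\mathbf A'$ has full column rank and $\mathbf S'$ satisfies the same hypotheses, possibly with another correlation matrix. Then $\mathbf A'$ equals $\mathbf A$ up to the order and signs of its columns.*

*Proof.* At the coordinate vector $\mathbf a=\mathbf e_i$, Lemma 1 gives $\nabla F=(t_i-1)\Sigma\mathbf e_i$. Homogeneity gives $\mathbf a^T\nabla F=0$, so $t_i=1$. Every source is therefore stationary.

(b) Let $a_i\ne0$, and choose $j\ne i$ with $a_j\ne0$. By stationarity and (12), $t_i=t_j=1$. By (14) and (15),

$$\delta(Y)\le\varepsilon_{ij}<\delta_i.$$

(c) Suppose that the previous outputs are, up to sign, the sources indexed by a set $I$. A stationary proper mixture outside their span has $a_i\ne0$ for some $i\notin I$. The source $S_i$ is also a candidate, and by (b) it has a strictly larger $\delta$. So the maximum is attained, and only at sources not yet found.

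(d) The matrices $\mathbf A$ and $\mathbf A'$ have the same column space, namely the range of the covariance of $\mathbf x$. One run of Algorithm 1 produces $n$ linear forms on that space. By (c), they are the source coordinates of both representations, up to sign and order.

(a) Fix $i$. By (15) and lower semicontinuity, there is $\gamma>0$ such that all mixtures near $\mathbf e_i$ satisfy

$$\delta(Y)\ge\varepsilon_{ij}+\log(1+\gamma)\qquad(j\ne i).$$

By (12), $t_i$ is continuous near $\mathbf e_i$, and it equals one there. After shrinking the neighborhood, we have $t_i<1+\gamma$. Then (14) forces $t_j\ge1+\gamma$ for every $j\ne i$.

Near $\mathbf e_i$, the ellipsoid $\mathbf a^T\Sigma\mathbf a=1$ is a graph over $\mathbf a_{-i}$. Start at a point $\mathbf a\ne\mathbf e_i$ of this graph with $\|\mathbf a_{-i}\|$ small. Follow a solution of

$$\dot{\mathbf a}=-\Sigma^{-1}\nabla F(\mathbf a),$$

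which exists by Peano's theorem. The solution stays on the ellipsoid because $\mathbf a^T\nabla F=0$. By (12), the derivative of $a_j^2$ is at most $-2\gamma a_j^2$ for $j\ne i$. Hence the solution remains in the neighborhood and converges exponentially to $\mathbf e_i$.

Along it $F$ is nonincreasing. It decreases strictly at the start, where $\nabla F\ne0$ by (12). Thus $F(\mathbf a)>F(\mathbf e_i)$. Since $F$ is even, the same holds at $-\mathbf e_i$. □

Donoho's principle now takes a precise form, in which the competing representation needs to satisfy only the pairwise law.

**Corollary 1.** *(The sources are the most non-Gaussian LCE representation): Under the hypotheses of Theorem 2, let $Y_1,\dots,Y_n$ be linearly independent mixtures obeying (2). There is a permutation $\sigma$ with $\delta(Y_k)\le\delta_{\sigma(k)}$ for all $k$. The inequality is strict unless $Y_k=\pm S_{\sigma(k)}$.*

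*Proof.* If $Y_k=\mathbf a^T\mathbf S$, then (2) gives $E[\mathbf S\mid Y_k]=\Sigma\mathbf a\,Y_k$. Hence $E[\xi_p\mathbf S]=L_{Y_k}(p)\Sigma\mathbf a$, and $Y_k$ is stationary. The coefficient matrix has nonzero determinant, so for some permutation $\sigma$ every $Y_k$ contains $S_{\sigma(k)}$. Apply Theorem 2(b). □

If the sources are known to be uncorrelated, a weaker inequality is enough.

**Theorem 3.** *(Uncorrelated sources): Among sources with a joint density, $\Sigma=\mathbf I$ and the full LCE law, the condition*

$$\varepsilon_{ij}<\max(\delta_i,\delta_j)\qquad(i\ne j)$$

*identifies $\mathbf A$ up to the order and signs of its columns.*

*Proof.* In Algorithm 1, require each output to be uncorrelated with the previous ones. A stationary proper mixture that is a candidate contains two sources $i,j$ not yet found. As above, $\delta(Y)\le\varepsilon_{ij}<\max(\delta_i,\delta_j)$. So only sources are selected, and the proof of Theorem 2(d) applies. □

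Theorem 3 contains Comon's theorem for all independent sources of finite variance, with or without densities. Replace $\mathbf x$ by $(\mathbf x+\mathbf z)/\sqrt2$, where $\mathbf z$ is an independent Gaussian vector with the covariance of $\mathbf x$. The mixing matrix is unchanged. The new sources are independent and have bounded positive densities, and each is Gaussian only if it was so before. If at most one is Gaussian, Theorem 1 gives the condition of Theorem 3.

The argument is also stable. The next bound does not assume any LCE law, and its constants do not involve $n$.

**Theorem 4.** *(Approximate stationarity and approximate LCE): Let the sources have a joint density and finite variances, and put $\varepsilon_*=\max_{i\ne j}\varepsilon_{ij}$. For every mixture with $\delta(Y)>\varepsilon_*$, there is an index $i$ such that*

$$\|\mathbf a_{-i}\|\le\frac{\|\Sigma^{-1}\nabla F(\mathbf a)\|+3\nu/\ell(Y)}{e^{\delta(Y)-\varepsilon_*}-1}. \tag{16}$$

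*Proof.* By (14), all indices $j$ except at most one satisfy $t_j\ge e^{\delta(Y)-\varepsilon_*}$. Take $i$ to be the possible exception and use (12). □

## 5 Some particular cases

**(1) Sources with dependent variances.** This model appears, for example, in topographic ICA [20]. Let $N_1,\dots,N_n$ be independent copies of a normalized non-Gaussian variable satisfying the assumptions of Theorem 1. Let $S_i=\sqrt{V_i}N_i$, where $\mathbf V$ is independent of $\mathbf N$, $EV_i=1$ and $V_i\ge v>0$. The $V_i$ may be unbounded and arbitrarily dependent.

The full LCE law holds with $\Sigma=\mathbf I$. By (9), $\tau_i=E[V_i\tau_i^N\mid\mathbf S]$, where the superscript refers to the sources $\mathbf N$. Jensen's inequality and a direct computation give

$$\varepsilon_{ij}\le\varepsilon_{12}^N-\log v,\qquad \|S_i-N_i\|_2^2\le2(1-\sqrt v).$$

By Theorem 1 and lower semicontinuity, (15) holds once $v$ is close enough to one. The required $v$ depends only on the law of $N_1$, and not on $n$ or on the law of $\mathbf V$. The sources may be identically distributed and may have no moments beyond the second.

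**(2) Sources with any correlation matrix.** Condition (15) does not force the sources to be nearly uncorrelated.

**Theorem 5.** *(Arbitrary correlations): For every nonsingular correlation matrix $\Sigma$, there are sources with a smooth positive density and correlation matrix $\Sigma$ that satisfy the hypotheses of Theorem 2.*

The construction is in Appendix 1.

**(3) Material abundances in spectral unmixing.** Let $U_1,\dots,U_P$, $P\ge3$, have finite variances and sum to one. Suppose that after deleting any one of them, the normalized remaining variables have a density and obey the full LCE law. Let $\tau_{ij}$ be the kernel of source $i$ when source $j$ is deleted, and let $\delta_i$ refer to the normalized $U_i$.

For a partition $\mathcal B$ of $\{1,\dots,P\}$ into at least two blocks, put

$$\varepsilon_{\mathcal B}=\inf_\lambda E\Big[-\log\sum\lambda_{ij}\tau_{ij}\Big],$$

where $\lambda$ ranges over probability weights on pairs that lie in different blocks. Call $\mathcal B$ *pure* if it consists of one singleton and its complement.

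**Theorem 6.** *(Sum-to-one sources): In this setting, suppose that*

$$\varepsilon_{\mathcal B}<\max(\delta_i,\delta_j) \tag{17}$$

*whenever $\mathcal B$ is not pure and $i,j$ lie in different blocks. Then Algorithm 1, run for $P-1$ steps, returns $P-1$ distinct normalized abundances, up to sign.*

*Every Dirichlet law satisfies these hypotheses. For a Dirichlet law, the remaining abundance is, up to sign, the unique maximizer of $\delta$ among stationary mixtures whose coefficients in $Y_1,\dots,Y_{P-1}$ are all nonzero.*

*Proof.* Write a stationary mixture as $Y=\sum b_iU_i+\text{const}$, and let $\mathcal B$ be the partition into level sets of $\mathbf b$. It is pure exactly when $Y$ is a source up to sign.

When source $j$ is deleted, the coefficient of $U_i$ is $b_i-b_j$. Stationarity does not depend on the basis, so (11) and (12) give

$$E[\tau_{ij}k_Y(Y)]\le1\qquad\text{whenever }b_i\ne b_j. \tag{18}$$

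By (13), $\delta(Y)\le\varepsilon_{\mathcal B}$.

Suppose that a set $I$ of at most $P-2$ sources has been found, and that $Y$ is outside their span. Then $b_i\ne b_j$ for some $i,j\notin I$. Both of these sources are stationary and outside the span. If $Y$ is not a source, (17) shows that one of them has a larger $\delta$. This proves the first claim. The Dirichlet claims are proved in Appendix 2. □

## 6 Sharpness of the condition

**Theorem 7.** *(Limits of the criterion):*

*(a) Fix $n\ge2$, a nonsingular correlation matrix $\Sigma$, and numbers $0<d'<d$. There are sources with a density and correlation matrix $\Sigma$ that obey the full LCE law, have all $\varepsilon_{ij}\le d$ and all $\delta_i\ge d'$, and do not identify $\mathbf A$. Hence the inequalities in Theorems 2 and 3 cannot be relaxed by any factor larger than one, or by any positive additive constant.*

*(b) Already for two non-Gaussian sources, "$<$" cannot be replaced by "$\le$" in (15).*

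*(c) There are four identically distributed non-Gaussian sources with a smooth density, any three of which are independent, that do not identify $\mathbf A$.*

*Proof.* (a) Let $\mathbf S=\sqrt V\,\mathbf Z$, with $\mathbf Z\sim N(0,\Sigma)$ independent of $V$. Let $V$ equal $v=e^{-d}$ with probability $1-\eta$ and $v'$ with probability $\eta$, where $v'>1$ is chosen so that $EV=1$. This law is elliptical, so it obeys (3). It is invariant under $\Sigma^{1/2}\mathbf Q\Sigma^{-1/2}$ for every orthogonal $\mathbf Q$, so $\mathbf A$ is not identifiable.

By (9), $\tau_i=E[V\mid\mathbf S]\ge v$, whence $\varepsilon_{ij}\le d$. The zero-bias density of $S_i$ is a mixture of $N(0,v)$ and $N(0,v')$, with weights $(1-\eta)v$ and $\eta v'$.

Let $\eta\to0$, so that $v'\to\infty$, and put $J=[-(v')^{1/4},(v')^{1/4}]$. The probability of $J$ tends to $1$ under the law of $S_i$, and to $v$ under its zero-bias law. Relative entropy does not increase when we pass to the partition $\{J,J^c\}$. Therefore $\liminf\delta_i\ge-\log v=d$.

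(b) Let $(U_1,U_2,U_3)$ be uniform on the triangle, and take the normalized $U_1,U_2$ as sources. By Appendix 2, the average of their kernels is $U_3(1-U_3)/E[U_3(1-U_3)]$. Hence $\varepsilon_{12}\le\delta_3=\delta_1=\delta_2$. The normalized pair $(U_1,U_3)$ has the same law and gives a different representation of the same data.

(c) Choose a point uniformly among the eight vectors of $\{\pm1\}^4$ whose entries have product $1$. Add standard Gaussian noise and normalize. Any three coordinates are independent. The orthogonal matrix $\frac12\mathbf 1\mathbf 1^T-\mathbf I$ permutes the eight vectors, so it preserves the law. It is not a signed permutation. □

Part (c) explains why we use the full LCE law. A condition on the laws of pairs alone, such as (2), cannot both guarantee identifiability for all $n$ and include all the independent non-Gaussian sources of Theorem 1.

## 7 A sorting-based algorithm for source separation

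Given $T$ centered samples, we compute the empirical Lorenz entropy $\hat H$ of a projection by sorting its values. No Parzen window is needed. To rank candidates, we use the empirical version $\hat\delta^{(M)}$ of

$$\delta^{(M)}(Y)=\sup_\varphi\Big\{E\varphi(Y)-\log E\Big[Y\int_0^Ye^{\varphi(u)}du\Big]\Big\}, \tag{19}$$

where $\varphi$ ranges over the functions bounded by $M$ with Lipschitz constant at most $M$. The second expectation equals $\int g_Ye^\varphi$. The Donsker–Varadhan formula $D(f\|g)=\sup_\varphi\{\int f\varphi-\log\int ge^\varphi\}$, with $\varphi$ bounded and continuous [19, Lemma 1.4.3], therefore gives $\delta^{(M)}\uparrow\delta$ as $M\to\infty$.

**Algorithm 2: sample version.** Fix $M$ and $\rho>0$. For $k=1,\dots,n$:

1. Consider the local minima of $\hat H$ among projections of unit sample variance.
2. Keep those whose residual, after regression on the previous outputs, has sample standard deviation at least $\rho$.
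3. Output one that maximizes $\hat\delta^{(M)}$ up to an error $1/T$.

**Theorem 8.** *(Consistency): Assume the hypotheses of Theorem 2, and let the samples be independent and identically distributed. Take $M$ so large that $\delta^{(M)}(S_i)>\varepsilon_{ij}$ for all $i\ne j$, and take $0<\rho<\min_i\omega_i^{-1/2}$. As $T\to\infty$, the linear forms returned by Algorithm 2 converge almost surely to those of the sources, up to sign and order.*

Such an $M$ exists by (15). The proof is in Appendix 3.

## 8 Conclusions and discussion

Under the full LCE law, Comon's identifiability theorem extends to a nonparametric class of correlated sources defined by one inequality per pair. Within this class, the three difficulties listed in the introduction are resolved by the same objective function. Sources are always local minima of the Lorenz entropy, spurious stationary points are rejected by their smaller non-Gaussianity, and deflation needs only linear independence. The threshold cannot be improved by any constant factor, in any dimension or for any correlation matrix.

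The results have limits. Condition (15) is sufficient, and we do not claim that every identifiable law satisfies it. We do not claim that $H$ has no spurious local minima, or that its global minimum is a source, so the ranking step is part of the method. The admissible constants $M$ and $\rho$ in Theorem 8 depend on the law of the sources. We give no convergence rate, no bound on the cost of finding the local minima, and no simulations.

## Appendix 1

We prove Theorem 5. Let $\mathbf K$ have identity covariance and a spherically symmetric Schwartz density with compactly supported Fourier transform. Such a density is obtained by normalizing and rescaling $|\hat\chi|^2$, for a smooth, radial, compactly supported $\chi\neq0$. For $0<v<1$, let $f_0$ be the density of

$$\Sigma^{1/2}\big(\sqrt v\,\mathbf Z+\sqrt{1-v}\,\mathbf K\big),$$

with $\mathbf Z$ standard Gaussian and independent of $\mathbf K$. This density is positive, Schwartz and band-limited. It is elliptical, so it obeys (3). Applying (9) to each of the two independent summands shows that its functions $\kappa_i^0$ equal $vf_0$ plus a nonnegative term.

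Put $b(\theta)=1+\frac12\cos\theta$ and

$$f(\mathbf s)=f_0(\mathbf s)\prod_ib(\Omega s_i),$$

where $\Omega$ is so large that the Fourier transform of $f_0$ is supported in $(-\Omega,\Omega)^n$. The band limit has three consequences:

- The function $f$ is a probability density with mean zero and covariance $\Sigma$.
- Under $f$, the phases $\Omega S_i$ modulo $2\pi$ are independent, with density $b/2\pi$. So the variables $B_i=b(\Omega S_i)$ are independent, with a common law that does not depend on $\Omega$.
- With $r_i=(\Sigma^{-1}\mathbf s)_i$, we have $\int r_if_0\cos(\Omega s_i)\,ds_i=0$ on every line parallel to the $i$th axis. So $f$ obeys (3).

By (8), $\tau_i=\tilde\kappa_i(\mathbf S)/(f_0(\mathbf S)B_i)$, where $\tilde\kappa_i$ is the integral of $r_if_0\,b(\Omega s_i)$ over the half-line above $s_i$. It is also minus the integral over the half-line below $s_i$. On one of these half-lines $r_i$ has constant sign, which gives $\tilde\kappa_i\ge\kappa_i^0/2$. By the Riemann–Lebesgue lemma, $\tilde\kappa_i\to\kappa_i^0$ pointwise as $\Omega\to\infty$.

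Thus $\min(v,\tilde\kappa_i/f_0,\tilde\kappa_j/f_0)$ lies in $[v/2,v]$ and tends to $v$. Since $f\le(3/2)^nf_0$, taking $\lambda=1/2$ in (10) and using dominated convergence gives

$$\limsup_{\Omega\to\infty}\varepsilon_{ij}\le-\log v-E\log\frac{B_1^{-1}+B_2^{-1}}2.$$

On the other hand,

$$\Big|\int g_{S_i}(y)\cos(\Omega y)\,dy\Big|=\frac{|E[S_i\sin(\Omega S_i)]|}{\Omega}\le\frac1\Omega.$$

The Donsker–Varadhan formula with $\varphi(y)=\log b(\Omega y)$ therefore gives $\liminf\delta_i\ge E\log B_1$. By the strict inequality between arithmetic and geometric means,

$$-E\log\frac{B_1^{-1}+B_2^{-1}}2<E\log B_1.$$

Choosing first $v$ close to one and then $\Omega$ large yields (15). □

## Appendix 2

Let $\mathbf U$ be Dirichlet with parameters $\alpha_i>0$, and put $c=\sum_i\alpha_i$. Given the other abundances, $U_i/(U_i+U_j)$ has the law $\mathrm{Beta}(\alpha_i,\alpha_j)$. Hence the conditional expectations are linear.

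A beta variable $X$ with parameters $\alpha,\beta$ satisfies

$$E[(X-EX)\varphi(X)]=\frac{E[X(1-X)\varphi'(X)]}{\alpha+\beta}.$$

It follows that $\tau_{ij}=U_iU_j/E[U_iU_j]$.

For a nonempty proper subset $B$, write $U_B=\sum_{i\in B}U_i$ and $\alpha_B=\sum_{i\in B}\alpha_i$. Weights proportional to $\alpha_i\alpha_j$, for $i\in B$ and $j\notin B$, produce the average

$$\bar\tau_B=\frac{U_B(1-U_B)}{E[U_B(1-U_B)]}.$$

By the same beta identity, $1/\bar\tau_B$ is the likelihood ratio in (6) for the normalized $U_B$. Thus $-E\log\bar\tau_B=d(\alpha_B)$ and $\delta_i=d(\alpha_i)$, where

$$d(\alpha)=\zeta(\alpha)+\zeta(c-\alpha)+2\psi(c)-\log(c(c+1)),\qquad \zeta=\log-\psi,$$

and $\psi$ is the digamma function. The classical formula

$$\zeta(x)=\int_0^\infty\Big(\frac1{1-e^{-t}}-\frac1t\Big)e^{-xt}\,dt$$

shows that $\zeta$ is strictly convex. So $d$ is strictly convex and symmetric about $c/2$.

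To verify (17), let $\mathcal B$ be a partition that is not pure. Take $i,j$ in different blocks, with $\alpha_i\le\alpha_j$, and let $B$ be the block of $i$.

If $B\ne\{i\}$, then $\alpha_B>\alpha_i$. Since $\mathcal B$ is not pure, the complement of $B$ is not $\{j\}$, so $\alpha_B<c-\alpha_j\le c-\alpha_i$. Hence $\varepsilon_{\mathcal B}\le d(\alpha_B)<\delta_i$.

If $B=\{i\}$, there are $k,l\ne i$ in different blocks. The ratios $U_k/(1-U_i)$ and $U_l/(1-U_i)$ are jointly independent of $U_i$. Therefore $E[\tau_{kl}\mid U_i]=(1-U_i)^2/E(1-U_i)^2$. Put $\alpha=\alpha_i$ and $\beta=c-\alpha_i\ge\alpha$. Then $E[\tau_{kl}/\bar\tau_B]$ is infinite if $\alpha\le1$, and otherwise

$$E[\tau_{kl}/\bar\tau_B]=\frac{\alpha\beta}{(\alpha-1)(\beta+1)}>1.$$

Lemma 3 gives $\varepsilon_{\mathcal B}<\delta_i$. This proves (17).

Finally, let $q$ be the index not returned by Algorithm 1. The normalized $U_q$ is stationary, and all its coefficients in the other sources are nonzero. Any stationary $Y$ with this property has $\{q\}$ as a level set. By (18) and (13), applied with $\bar\tau_{\{q\}}$, we get $\delta(Y)\le\delta_q$.

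Equality would make $U_q(1-U_q)$ a function of $Y$. Unless $Y$ is the normalized $U_q$ up to sign, the pair $(Y,U_q)$ has a joint density, and this is impossible. □

## Appendix 3

We prove Theorem 8. The algorithm depends only on the linear forms of the data, so we work in source coordinates. Almost surely, the centered empirical law converges to the law of $\mathbf S$ in the quadratic Wasserstein distance. Fix such a realization, and let $\hat F$ be the empirical version of $F$.

For any coupling of centered variables, (5) gives $|L_Y(p)-L_{Y'}(p)|\le\|Y-Y'\|_2$. Thus the empirical Lorenz curves converge, locally uniformly in $\mathbf a$. By (5) and dominated convergence, $\hat F\to F$ uniformly on compact sets that exclude zero. Theorem 2(a) then shows that each source is a limit of local minima of $\hat F$.

Conversely, let local minima $\mathbf a_T$ of $\hat F$ converge to $\mathbf a\ne0$ along a subsequence. The one-sided derivative of $\hat F$ at $\mathbf a_T$ in any direction $\mathbf u$ is nonnegative. We use the following fact [21, Theorem 24.5]: if finite convex functions $G_T$ converge pointwise to $G$ and $\mathbf a_T\to\mathbf a$, then $\limsup G_T'(\mathbf a_T;\mathbf u)\le G'(\mathbf a;\mathbf u)$.

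Apply it to the empirical Lorenz curves for each $p$, and integrate using the integrable bound supplied by (5). We obtain $\mathbf u^T\nabla F(\mathbf a)\ge0$ for every $\mathbf u$. So $\mathbf a$ is stationary.

For unit-variance variables, the first expectation in (19) is $M$-Lipschitz in $L^2$. The second is $2e^M$-Lipschitz and is at least $e^{-M}$. These bounds are uniform in $\varphi$, so $\hat\delta^{(M)}$ converges uniformly to $\delta^{(M)}$.

We now argue by induction on the step, along any subsequence on which the previous outputs converge. Suppose that their limits are the sources indexed by $I$, up to sign. Each source outside $I$ has residual standard deviation at least $\omega_i^{-1/2}>\rho$, so the local minima converging to it are eventually admissible.

Any limit point $Y$ of the next output is therefore stationary, lies outside the span of the sources in $I$, and satisfies

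$$\delta^{(M)}(Y)\ge\max_{i\notin I}\delta^{(M)}(S_i).$$

If $Y$ were proper, it would contain a source $i\notin I$ and another source $j$. Then (12) and (14) would give

$$\delta^{(M)}(Y)\le\delta(Y)\le\varepsilon_{ij}<\delta^{(M)}(S_i),$$

a contradiction. Hence $Y$ is a new source, up to sign. □

## References

1. P Comon, Independent component analysis, a new concept? Signal Process. **36**(3), 287–314 (1994)
2. G Darmois, Analyse générale des liaisons stochastiques. Rev. Inst. Int. Stat. **21**, 2–8 (1953); VP Skitovich, On a property of the normal distribution. Dokl. Akad. Nauk SSSR **89**, 217–219 (1953)
3. DL Donoho, On minimum entropy deconvolution, in *Applied Time Series Analysis II* (Academic Press, New York, 1981)
4. CF Caiafa, On the conditions for valid objective functions in blind separation of independent and dependent sources. EURASIP J. Adv. Signal Process. **2012**, 255 (2012)
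5. CF Caiafa, E Salerno, AN Proto, L Fiumi, Blind spectral unmixing by local maximization of non-Gaussianity. Signal Process. **88**, 50–68 (2008)
6. S Cruces, Bounded component analysis of linear mixtures: a criterion of minimum convex perimeter. IEEE Trans. Signal Process. **58**(4), 2141–2154 (2010)
7. D Xu, L Parkkonen, S Magliacane, A Hyvärinen, Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330 (2026)
8. A Anandkumar, DP Foster, D Hsu, SM Kakade, YK Liu, A spectral algorithm for latent Dirichlet allocation, in *Advances in Neural Information Processing Systems 25* (2012)
9. F Arabshahi, A Anandkumar, Spectral methods for correlated topic models, in *AISTATS* (2017). arXiv:1605.09080
10. G Mesters, P Zwiernik, Non-independent components analysis. Ann. Stat. **52** (2024). arXiv:2206.13668
11. Á Ribot, A Seigal, P Zwiernik, Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525 (2025)
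12. L Goldstein, G Reinert, Stein's method and the zero bias transformation with application to simple random sampling. Ann. Appl. Probab. **7**(4), 935–952 (1997)
13. M Fathi, L Goldstein, G Reinert, A Saumard, Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. Ann. Stat. **50** (2022). arXiv:2004.01378
14. F Santambrogio, Dealing with moment measures via entropy and optimal transport. J. Funct. Anal. **271** (2016). arXiv:1507.04187
15. D Cordero-Erausquin, B Klartag, Moment measures. J. Funct. Anal. **268** (2015). arXiv:1304.0630
16. M Fathi, Stein kernels and moment maps. Ann. Probab. **47** (2019). arXiv:1804.04699
17. DT Pham, Blind separation of instantaneous mixture of sources based on order statistics. IEEE Trans. Signal Process. **48**(2), 363–375 (2000)
18. TM Cover, JA Thomas, *Elements of Information Theory*, 2nd edn., Chapter 16 (Wiley, Hoboken, 2006)
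19. P Dupuis, RS Ellis, *A Weak Convergence Approach to the Theory of Large Deviations* (Wiley, New York, 1997)
20. A Hyvärinen, PO Hoyer, M Inki, Topographic independent component analysis. Neural Comput. **13**(7), 1527–1558 (2001)
21. RT Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, 1970)
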